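# Logarithmically Competitive Reordering Buffer Management in Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reordering buffer management in general metric spaces. Elements located at points of the space arrive one at a time, and each must be visited by a server. Up to $k$ elements may wait in a buffer. The objective is to minimize the total distance travelled.

The known polylogarithmic competitive ratios for general metrics depend on the number of points or on the aspect ratio. In terms of $k$ alone, the best published bound is $O(k)$, even on the line. With more than one server, a polylogarithmic dependence on $k$ has been shown only for the uniform metric.

We give a deterministic $O(\log k)$-competitive algorithm for one server in every metric space. For $m$ servers, we give a deterministic $O(m^4\log k)$-competitive algorithm, again in every metric space. Both bounds compare against an optimal solution with the same buffer size and number of servers. We do not claim polynomial running time.

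## 1 Introduction

A small buffer can greatly reduce the cost of processing a stream, because similar requests can be held back and handled together. The reordering buffer management problem of Räcke, Sohler and Westermann [21] models this. In its metric form, elements arrive one at a time at points of a metric space, and an element is served when one of $m$ servers visits it. At most $k$ elements may remain unserved before the next one arrives. The cost is the total distance travelled. The classical problem has $m=1$. The uniform metric then models color changes, a weighted star models color-dependent switching costs, and the line models a disk arm.

For one server on a star, the competitive ratio is at most logarithmic in $k$, whatever the number of colors and their weights [14, 3]. For richer metrics, the known guarantees deteriorate as the space grows. Let $n$ be the number of points and $\Delta$ the aspect ratio. Englert, Räcke and Westermann [13] gave a randomized $O(\log^2 k\log n)$-competitive algorithm. Englert and Räcke [11] improved this to $O(\log k\log n)$, by proving a bound of $O(\log D+\log k)$ on trees of hop-diameter $D$. Kohler and Räcke [19] gave a deterministic $O(\log\Delta+\min\{\log n,\log k\})$-competitive algorithm. On $n$ evenly spaced points of a line, Gamzu and Segev [15] obtained $O(\log n)$. To our knowledge, no published bound in terms of $k$ alone beats the general $O(k)$ bound of [14], even on the line.

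There is a concrete obstacle. Suppose that the optimal server walks along a line, and that its buffer always holds one element at each of the distances $1,2,4,\dots,2^{k-1}$ ahead of it. It collects all of them at no extra cost. An algorithm that is short of space must fetch some of them early, and each distance scale on which it does so costs about as much as the whole walk. On such inputs, losing a constant fraction of the buffer increases even the offline cost by a factor of $\Omega(k)$ [6, 7]. The analyses in [11, 19] tolerate such a loss, so their bounds must depend on the metric. To remove this dependence, one has to use the buffer constraint exactly, and to avoid charging the same movement once for every distance scale.

**Results:** Our first theorem removes all dependence on the metric. Throughout, $k\ge 2$, and $\mathrm{OPT}$ is the optimal offline cost with the same buffer size, number of servers and starting positions.

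**THEOREM 1.1.** *In every metric space, there is a deterministic online algorithm for reordering buffer management with one server whose cost is $O(\log k)\cdot\mathrm{OPT}$ on every input.*

The same algorithm handles several servers.

**THEOREM 1.2.** *In every metric space, there is a deterministic online algorithm for reordering buffer management with $m$ servers whose cost is at most $O(m^4\log k)\cdot\mathrm{OPT}$ plus a term independent of the input sequence.*

The hidden constants are absolute, and we have not optimized them. The algorithm solves travelling salesman instances exactly, so the theorems concern the competitive ratio only. The proof of Theorem 1.1 is self-contained. Theorem 1.2 uses one published result, on the server problem with rejection [8], which is stated in Appendix A.

Deterministic algorithms have ratio $\Omega(\sqrt{\log k/\log\log k})$ already for one server on the uniform metric [1]. They also have ratio at least $m$, by the server lower bound of [20] with each request repeated $k+1$ times. A polynomial dependence on both $\log k$ and $m$ is therefore necessary. We do not determine the best exponents.

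Our starting point is the algorithm Accumulate of Im and Moseley [16]. It justifies repeated switches to a color by showing that the elements it has output pile up in the buffer of the benchmark. We use this principle to learn where the optimal servers are. If a small region keeps producing waiting elements, then either an optimal server is there, or the optimal buffer is filling up with them.

**Other Related Work:** The uniform metric has an optimal $O(\log\log k)$-competitive randomized algorithm [4]. See [2] for weighted stars online, and [16, 17] for weighted stars offline. The version with several servers was introduced in [10] and studied online in [5]. For the uniform metric, Englert, Räcke and Stotz [12] gave a randomized algorithm that is polylogarithmic in $m$ and $k$. We know of no such dependence on $k$ for several servers in general metrics.

Some of our tools have antecedents. Letting waiting elements pay for their own service goes back to [21, 14, 13]. Comparing the contents of the two buffers is central to [3, 1, 16]. Moving a server only after many remote services is the idea behind page migration [9]. Lemma 2.1 is an elementary relative of the multiscale flatness estimates of Jones [18].

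## 2 Preliminaries

Let $d$ denote the metric. We identify an element with its location when measuring distances. An element is *pending* if it has arrived and our algorithm has not served it. We let the algorithm serve several elements at once. It can always be made to output one element per arrival, in the same order and at the same cost.

We join every two points by a segment of length equal to their distance, so that servers can move continuously. Skipping stops that serve no element gives a solution in the original space that costs no more. A *network* is a finite union of paths. A connected network of length $N$ is covered by a closed walk of length $2N$.

Let $K$ be the smallest power of two with $K\ge\max\{k+1,2^{20}\}$. Neither solution ever has more than $K$ unserved elements. Logarithms are to base two, and powers of two may have negative exponents.

### 2.1 Homes, the Clock and the Odometer

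Our server $g$ has a *home* $h_g$, initially its starting point. A *trip* is a closed walk from a home. Let $c_g(S)$ be the length of the shortest trip from the current position of $h_g$ through the set $S$. Homes move only when the algorithm says so. Let $\Lambda_g$ be the distance travelled by $h_g$, and let $\Lambda=\sum_g\Lambda_g$.

Fix an optimal solution with servers $o_1,\dots,o_m$. We place both solutions on one time axis. In each round an element arrives, then the optimal solution acts, and then the algorithm acts. Homes and optimal servers move continuously, while trips are instantaneous. Simultaneous events are ordered as they are performed. After the last round, the optimal solution empties its buffer, and the algorithm does so at the final instant. Let $\theta_x$ be the time at which the optimal solution serves $x$.

The algorithm keeps a *clock*, which runs only when $k+1$ elements are pending and nothing is moving. Let $\tau(E)$ be the advance of the clock during a set of times $E$.

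An element is *late* while the optimal solution has served it and the algorithm has not. It is *early* in the opposite situation. Let $\mathrm{late}(x)$ and $\mathrm{early}(x)$ be the clock time that $x$ spends in these states, and put
$$Y=\sum_x\mathrm{late}(x).$$

Let $A=40m$. The *odometer* $\mu(E)$ is the distance travelled by all homes during $E$, plus $A$ times the distance travelled by all optimal servers during $E$. Its total is
$$\Psi=\Lambda+A\cdot\mathrm{OPT}.$$
During an interval $I$, each distance $d(o_a,h_g)$ changes by at most $\mu(I)$. For each $0<z\le\Psi$, fix a partition of time into intervals whose odometer values lie in $[z,2z]$. We call these the *$z$-segments*.

The *span* of $x$ lasts from its arrival until both solutions have served it. Let $T_x$ be its odometer value.

**PROPOSITION 2.1.** *We have $\sum_x\mathrm{early}(x)\le Y$ and $\sum_xT_x\le 2K\Psi$.*

*Proof.* While the clock runs, the algorithm holds $k+1$ elements and the optimal solution holds at most $k$. Hence there are more late elements than early ones. Each time lies in at most $2K$ spans. □

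### 2.2 Useful Lemmas

We will use the standard fact that a finite family of intervals has two subfamilies, each pairwise disjoint, that together cover its union. To obtain them, take a minimal subcover and alternate.

For an integer $b$, *band $b$* is the range $[K^b,K^{b+1})$. Put $\sigma_b=K^{b-2}$. The *$b$-checkpoints* of $h_g$ are defined inductively. The first is time zero. Each subsequent one is the first time at which $h_g$ is at distance $\sigma_b$ from its position at the previous checkpoint. Let $\ell_{g,b}(E)$ be $\sigma_b$ times the number of checkpoints in $E$.

For every interval $I$, any two positions of $h_g$ during $I$ are within $\ell_{g,b}(I)+2\sigma_b$ of each other, and $\ell_{g,b}(I)\le\mu(I)+\sigma_b$. If $I$ contains a checkpoint, every position during $I$ is within $2\sigma_b$ of the position at some checkpoint of $I$.

We now define two budgets for each band. Their sums over all bands are bounded independently of the number of bands.

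The first measures how far a home is from moving straight. A *$b$-detour of $h_g$ of weight $v$* is a sequence of times $t_1\le\dots\le t_N$ such that
$$\sum_{u=2}^N d\big(h_g(t_{u-1}),h_g(t_u)\big)-d\big(h_g(t_1),h_g(t_N)\big)\ge v
\qquad\text{and}\qquad NK^{b-3}\le v\le K^{b+5}.$$
Let $\mathrm{Det}_{g,b}$ be the supremum of the total weight of a family of $b$-detours whose intervals $[t_1,t_N]$ have disjoint interiors.

**LEMMA 2.1.** *For every $g$, $\sum_b\mathrm{Det}_{g,b}\le 18\Lambda_g$.*

*Proof.* Consider polygons inscribed in the trajectory of $h_g$, from the first instant to the last. For $z>0$, let $W(z)$ be the maximum over these polygons of the length minus $z$ times the number of intermediate vertices. The maximum exists because at most $\Lambda_g/z$ vertices can be useful. The function $W$ is nonincreasing and takes values in $[0,\Lambda_g]$.

Fix a family of $b$-detours. Take a polygon that is optimal for $z=K^{b+5}$, and lower $z$ to $K^{b-4}$. Each intermediate vertex gains at least $K^{b+5}/2$. This is at least half the weight of the detour, if any, whose interval contains that vertex in its interior.

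For each other detour, insert its $N$ times as vertices. By the triangle inequality the length grows by at least $v$, at a price of $NK^{b-4}\le v/2$. Thus
$$\mathrm{Det}_{g,b}\le 2\big(W(K^{b-4})-W(K^{b+5})\big),$$
and the sum over $b$ telescopes. □

The second budget counts movement while an optimal server and a home are separated by a distance near band $b$:
$$\mathrm{Gap}_{g,b}(I)=\sum_{a=1}^m\mu\big(\{t\in I: K^{b-2}\le d(o_a(t),h_g(t))\le K^{b+5}\}\big).$$
We omit $I$ when it is the whole time axis. Each distance lies in at most eight of these ranges, so
$$\sum_{g,b}\mathrm{Gap}_{g,b}\le 8m^2\Psi.\tag{2.1}$$

When this budget is small, the elements served by the optimal solution can be attached cheaply to the trajectory of the home.

**LEMMA 2.2.** *Let $S$ be a set of at most $K$ elements with $\theta_x\in I$ and $d(x,h_g(\theta_x))\le K^{b+4}$ for all $x\in S$. Suppose that $G:=\mathrm{Gap}_{g,b}(I)<\min\{\mu(I),K^{b+4}\}$. Then there are times $t_x\in I$ with the following properties.*

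- *The odometer advances by at most $G$ between $\theta_x$ and $t_x$, and $d(x,h_g(\theta_x))\le G+K^{b-2}$.*
- *Some network of length at most $G+K^{b-1}$ joins each $x\in S$ to $h_g(t_x)$.*

*Proof.* Let $o_a$ be the server that serves $x$. If $d(o_a,h_g)\le K^{b-2}$ at time $\theta_x$, put $t_x=\theta_x$.

Otherwise, let $J$ be the largest subinterval of $I$ containing $\theta_x$ on which this distance stays in $[K^{b-2},K^{b+5}]$. Then $\mu(J)\le G$. So $J\ne I$, and the distance stays below $2K^{b+4}$ on $J$. It must therefore equal $K^{b-2}$ at an endpoint $t_x$ of $J$. This gives the first property.

Join $x$ to $h_g(t_x)$ by following $o_a$ to time $t_x$ and then taking a shortest path. The union of the parts of trajectories used has length at most $G$. The shortest paths add at most $K\cdot K^{b-2}$. □

## 3 Reordering Buffer in General Metrics

In this section we prove both theorems. The algorithm has a parameter $0<\eta\le 1/m^2$, and we put
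$$M=C_1\eta^{-1}\log K,$$
where the absolute constant $C_1\ge1$ is chosen in the proof of Lemma 3.2. Note that $M\ge m^2\log K$. No constant hidden in $O(\cdot)$ depends on $m$, $K$ or $\eta$.

### 3.1 Algorithm and Analysis Overview and Intuition

The algorithm has three rules. We explain the purpose of each and state the bound that we will prove for it. The formal description is in Section 3.2, the proofs are in Section 3.3, and pseudocode is in Appendix B.

**Rule i:** Each pending element earns credit as the clock runs. When the credit of a set pays for a trip through it, the algorithm makes that trip, which we call a *tour*. Credit counts only if it was earned while the home was near its present position. Also, the cost of the tour must not be due to a minority of its elements.

These two restrictions address the example in the introduction. They ensure that fetching elements from the path ahead usually frees buffer space for long enough to justify the cost. Proposition 2.1 then lets us charge that cost to $Y$.

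**LEMMA 3.1.** *The total cost of all tours is $O(mM)\,\Psi$.*

**Rule ii:** Suppose that a small cluster at distance about $r$ from the nearest home has collected waiting time $Mr$. The algorithm then makes a *call*: it passes a request to a server algorithm that controls the homes.

If the optimal solution has been serving the cluster, the request is cheap for it. If not, the cluster's elements have been accumulating in the optimal buffer, and they have been early for far longer than they were pending. Below, $\beta$ is the additive constant of the server algorithm. It is zero when $m=1$.

**LEMMA 3.2.** *The homes travel a total distance $\Lambda=O(m\cdot\mathrm{OPT}+\beta+m\eta Y/M)$.*

**Rule iii:** A moving home can pass close to a late element and leave it behind. If this happened on many distance scales at once, the algorithm would lose too much space. It therefore lists the elements that it is leaving behind, and serves a list in a *sweep* once the movement of the home pays for the trip.

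**LEMMA 3.3.** *The total cost of all sweeps is $O(m^2\log K)\,\Psi$.*

Together, the three rules limit how long elements stay late.

**LEMMA 3.4.** *We have $Y=O(mM)\,\Psi$.*

*Proof of [Theorems 1.1 and 1.2].* By Lemmas 3.2 and 3.4, there is an absolute constant $C\ge 1$ such that
$$\Psi\le C\,(m\cdot\mathrm{OPT}+\beta+\eta m^2\Psi).$$
Set $\eta=1/(2Cm^2)$. Then $\Psi=O(m\cdot\mathrm{OPT}+\beta)$ and $M=O(m^2\log K)$.

Emptying the buffer at the end costs at most $\Lambda+\mathrm{OPT}$, because the servers could return to their starting points and copy the optimal solution. Adding the tours, the sweeps and the movement of the homes gives a total of
$$O(mM)\,\Psi=O(m^4\log k)\cdot\mathrm{OPT}+O(m^3\log k)\,\beta.\qquad\square$$

### 3.2 Algorithm

In the *server problem with rejection*, a request $(p,r)$ must be answered either by moving a server to $p$ or by paying the penalty $r$. Let $\mathcal R$ be the online algorithm from Appendix A. On the requests that we generate, it pays at most $10m$ times the offline optimum, plus $\beta$. It moves a server only to the point currently requested. Between calls, the homes are at the positions of the servers of $\mathcal R$.

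Let $S$ be a nonempty set of pending elements, let $h_g$ be a home, and put $c=c_g(S)$.

- The set $S$ is *spread* if every $T\subseteq S$ with $|T|>|S|/2$ has $c_g(T)\ge c/16$.
- The *local age* of $S$ is the clock time, since the last arrival of an element of $S$, during which $h_g$ was within distance $2c$ of its present position.
- The set $S$ is *ripe* for $h_g$ if it is spread and its local age is at least $c/|S|$.

A *call* consists of a power of two $r$, a set $S$ of elements that have arrived (served or not), an element $p\in S$, a home $h_g$, and a time interval $I$ ending at the present moment. It must satisfy the following conditions.

- **(C1)** The elements of $S$ lie on a path of length at most $r/A$.
- **(C2)** Throughout $I$, every home is at distance at least $r$ from $p$, and $h_g$ is at distance at most $5r$ from $p$.
- **(C3)** The clock times that the elements of $S$ spend pending during $I$ sum to at least $Mr$.

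**Algorithm: Tour–Call–Sweep.** An element at distance zero from a home is served at once. While $k+1$ elements are pending, apply Rule (i) if possible, and otherwise Rule (ii). If neither applies, run the clock until one does.

**Rule (i)** If a set $S$ is ripe for a home $h_g$, serve it by a tour of length $c_g(S)$.

**Rule (ii)** If a call exists, move $h_g$ to $p$ and back. Then give $(p,r)$ to $\mathcal R$, and let the homes follow its answer.

Rule (iii) operates while homes move. There is a list for every home $h_g$ and every integer *level* $i$. A pending element $x$ joins this list at the first moment when $d(x,h_g)=4\cdot2^i$ and the smallest distance between $x$ and $h_g$ since the arrival of $x$ lies in $(2^{i-1},2^i]$. It stays on the list until it is served.

When an element joins, a *period* of that list begins, unless one is already in progress. Periods are open at their left end. The *length* of a period is its measure under $\ell_{g,b}$, where $b$ is the band containing $2^i$.

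**Rule (iii)** At each $b$-checkpoint of $h_g$ in a period, let $L$ be the length of the period so far, and let $X$ be the current list. If $L\ge 32\cdot 2^i$ and $c_g(X)\le 48L$, serve $X$ by a sweep of length $c_g(X)$ and end the period.

After the last arrival, serve the remaining elements in a cheapest way. This completes the description.

Every round terminates. The clock runs only while the homes are at starting points or at locations of elements, and these form a finite set. A single element is always spread, and its local age includes all clock time since its arrival that the home has spent at its present position. So the clock advances by a bounded amount in a round. Two calls at the same point have disjoint intervals by (C2). Each interval has clock length at least $Mr/K$, and $r$ is bounded below. Hence there are finitely many calls.

### 3.3 Analysis

We first show that Rule (i) prevents a cheap set from waiting for long, despite the two restrictions on ripeness.

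**LEMMA 3.5.** *Let $S$ be a nonempty set lying on a path of length at most $R$. Let $E$ be a set of times at which all of $S$ is pending and $h_g$ is within distance $R$ of some element of $S$. Then $|S|\,\tau(E)\le 32R$.*

*Proof.* We use induction on $|S|$. At every time in $E$ we have $c_g(S)\le 4R$.

First consider the times in $E$ at which $S$ is spread and $c_g(S)\in(2^{i-1},2^i]$. At these times $h_g$ is within $2^{i-1}$ of every element of $S$. Any two of these positions are therefore within $2^i\le 2c_g(S)$ of each other. So at each such time, all earlier ones count towards the local age. No set is ripe while the clock runs, so these times have clock measure at most $2^i/|S|$. Summing over all $i$ with $2^{i-1}<4R$ gives at most $16R/|S|$.

At every other time $t\in E$, there is a set $T_t\subsetneq S$ with $|T_t|>|S|/2$ and $c_g(T_t)<R/4$. If such times exist, fix one of these sets, $T$. It lies on a path of length at most $R/4$. Every $T_t$ intersects $T$, so at all these times $h_g$ is within $R/4$ of an element of $T$. By induction, these times have clock measure at most $8R/|T|\le16R/|S|$. □

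We can now bound the movement of the homes.

*Proof of [Lemma 3.2].* The *region* of a call is the ball of radius $r/16$ around $p$, taken during the interval $I$. We claim that distinct calls have disjoint regions.

Suppose that the interval of a call $(p,r)$ shares a time with the interval of an earlier call $(p',r')$. Then it contains the moment at which a home visited $p'$, so $d(p,p')\ge r$ by (C2). At the shared time, (C2) also gives $r'\le 5r+d(p,p')\le 6d(p,p')$. So the two balls are disjoint, which proves the claim.

A call is *confirmed* if the optimal solution serves an element of $S$ during $I$.

*Unconfirmed calls.* Fix an unconfirmed call. For $x\in S$, let $w_x$ and $e_x$ be the clock time in $I$ during which $x$ is pending and early, respectively. Ignore elements with $w_x=0$. If $\theta_x$ precedes $I$, then $x$ is pending at the start of $I$. Otherwise $x$ is in the optimal buffer at the end of $I$. So at most $2K$ elements remain.

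We bound the sum of $w_x$ over the elements with $e_x<w_x/\eta$. Those with $w_x<r/K$ contribute at most $2r$. For each of the others, consider the stretch of the clock axis in $I$ during which it is pending. This stretch either begins at the start of $I$, or ends within $w_x/\eta$ of the end of $I$.

By Lemma 3.5 with $R=5r$, a clock interval of length $y$ lies in at most $160r/y$ stretches. In particular, $w_x\le160r$. For a power of two $y$, each stretch of length in $[2y,4y)$ contains a cell of the grid $y\mathbb Z$. Only $O(1/\eta)$ cells are close enough to an end of $I$. These stretches therefore have total length $O(r/\eta)$.

There are $O(\log K)$ relevant values of $y$. We choose $C_1$ so that the whole sum is at most $Mr/2$. By (C3), the elements with $e_x\ge w_x/\eta$ then have $\sum w_x\ge Mr/2$, and hence $\sum e_x\ge Mr/(2\eta)$.

Since regions are disjoint, no early time is counted by two calls. Proposition 2.1 gives
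$$\sum_{\text{unconfirmed}}r\le 2\eta Y/M.\tag{3.1}$$

*An offline solution for the requests given to $\mathcal R$.* Follow the optimal servers, and reject all unconfirmed calls. For a confirmed call, let $\lambda$ be the distance travelled by optimal servers inside its region. These values sum to at most $\mathrm{OPT}$.

If $\lambda\ge r/32$, reject the request at cost at most $32\lambda$. Otherwise, the server that confirmed the call cannot have left the ball, because $r/A+r/32<r/16$. It is then within $r/A+\lambda$ of $p$ when the call is made, and we send it to $p$ and back.

Let $Q$ be the cost of $\mathcal R$. By (C2), each call costs $\mathcal R$ at least $r$, so $\sum r\le Q$. Using (3.1),
$$Q\le 10m\left(33\,\mathrm{OPT}+\frac{2Q}{A}+\frac{2\eta Y}{M}\right)+\beta.$$
As $A=40m$, the term in $Q$ on the right equals $Q/2$. Finally, $\Lambda\le Q+10\sum r\le 11Q$. □

Rule (ii) also bounds the waiting that takes place while nothing moves much. Let $D_x$ be the distance from $x$ to the nearest home at time $\theta_x$. Consider the times at which the odometer reading is within $D_x/16$ of its reading at $\theta_x$. The *still time* $s_x$ is the clock time that $x$ spends pending among these times.

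**LEMMA 3.6.** *We have $\sum_x s_x\le 12mM\Psi$.*

*Proof.* If $D_x=0$, then $s_x=0$. Also $D_x\le\Psi$, because $o_a$ and $h_a$ start together.

Fix a server $o_a$, a power of two $r$, and an $(r/4)$-segment. Let $X$ be the set of elements with $D_x\in[2r,4r)$ that $o_a$ serves in this segment, and suppose that $X$ is nonempty. Extend the segment by $r/4$ on the odometer in both directions, as far as time allows. The resulting interval $J$ has $\mu(J)\le r$ and contains all still time of $X$.

The set $X$ lies on a path of length at most $r/A$. For each $p\in X$, condition (C2) holds throughout $J$, with the home that is nearest to $p$ at time $\theta_p$. No call exists while the clock runs. Applying this to the elements of $X$ that have arrived so far shows that $\sum_{x\in X}s_x\le Mr$.

Throughout the segment, the distance from $o_a$ to the nearest home lies in $[r,5r]$. At any time this holds for at most three values of $r$. So for each $a$, the sum of $r$ over all segments with nonempty $X$ is at most $12\Psi$. □

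We turn to the sweeps. Consider a period of level $i$ whose length so far is $L$. The positions at its checkpoints form a path of length at most $L$, and each listed element is within $5\cdot2^i$ of this path. At a checkpoint we thus have $c_g(X)\le 2L+10K2^i$. By Rule (iii), the length of the period therefore satisfies
$$L\le K2^i.\tag{3.2}$$

Our third budget is $\mathrm{Busy}_{g,b}(I)$. It is the $\ell_{g,b}$-measure of the part of $I$ covered by periods of $h_g$ with $2^i$ in band $b$.

**LEMMA 3.7.** *We have $\sum_{g,b}\mathrm{Busy}_{g,b}=O(m^2\Psi)$.*

*Proof.* A period with $L<32\cdot2^i$ must be unfinished at the end of time. There is at most one for each $g$ and $i$, and it requires $\Lambda_g\ge3\cdot2^i$. These periods have total length $O(\Lambda)$, and we discard them.

Fix $g$ and $b$, and write $\ell=\ell_{g,b}$. Scan the periods in order of decreasing length. Select a period if, for every period $P'$ already selected, the two are separated by an interval of $\ell$-measure at least the length of $P'$. The union of all periods has measure at most five times the total length of the selected ones. So it suffices to bound the latter.

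Call an interval $J$ a *loop* if $K^b\le\ell(J)\le K^{b+5}$ and the positions of $h_g$ at its ends are within $\ell(J)/3$ of each other. The checkpoints of a loop form a $b$-detour of weight $\ell(J)/2$. There are finitely many checkpoints, so the covering fact in Section 2.2 shows that the union of all loops has measure at most $4\,\mathrm{Det}_{g,b}$.

Let $P$ be a selected period of level $i$ and length $L$. We give it a set $X$ of *witnesses*.

- If $L<128\cdot2^i$, we call $P$ *short*. Its only witness is the element that started it.
- Otherwise $P$ is *long*. Take the last checkpoint at which its length so far is at most $L/2$, and let $X$ be the list at that time. The length so far is at least $L/3$, and no sweep took place. So $c_g(X)>16L$ at that time.

In both cases, at least half the length of $P$ comes after all witnesses have joined. We place $P$ in the first of the following cases that applies.

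*Case 1: some witness has $T_x>K^22^i$.* An element joins each list at most once. By (3.2), the periods of $h_g$ charged to $x$ in this way, over all bands, have total length at most $2T_x/K$. By Proposition 2.1, this case contributes at most $4m\Psi$ overall.

*Case 2: loops cover a part of $P$ of measure at least $L/64$.* The selected periods are disjoint, so these periods have total length $O(\mathrm{Det}_{g,b})$.

*Case 3: $\mathrm{Gap}_{g,b}(P)\ge L/2$.* These periods have total length at most $2\,\mathrm{Gap}_{g,b}$.

*Case 4: none of the above.* Call a witness *close* if $d(x,h_g(\theta_x))\le2^{i-1}$. By the joining condition, a close witness joined before $\theta_x$. Within its span, its distance from $h_g$ went from at most $2^i$ up to $4\cdot2^i$, and then down to at most $2^{i-1}$ at time $\theta_x$.

The interval in which this happens has measure at least $6\cdot2^i$, and its ends are within $1.5\cdot2^i$ of each other. Since Case 1 fails, it is a loop. Its part after the joining of $x$ has measure at least $3\cdot2^i$. Since Case 2 fails, the witness of a short period is not close, and every close witness of a long period has $\theta_x\in P$.

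To each witness $x$ that is not close, assign a *piece*. It consists of the server $o_a$ that serves $x$ and the $(2^i/8)$-segment containing $\theta_x$. Throughout this segment,
$$2^i/4\le d(o_a,h_g)\le(K^2+5)2^i.$$
So the piece contributes at least $2^i/8$ to $\mathrm{Gap}_{g,b}$. Let $q$ be the number of distinct pieces of $P$. We claim that $q2^i\ge L/128$.

For a short period, $q=1$ and the claim holds. For a long period, we build a connected network as follows.

- Take the path through the checkpoints of $P$. It has length at most $L$.
- Attach the close witnesses using Lemma 2.2, which applies because Case 3 fails. This adds at most $L/2+K^{b-1}+2K\sigma_b\le L$.
- For each piece, attach one of its witnesses, and follow the server through the segment. This adds at most $6\cdot2^i$ per piece.

It follows that $16L<2(2L+6q2^i)$. Thus $q2^i>L$, and the claim holds.

It remains to show that pieces of different periods in Case 4 do not overlap. Suppose that $x$ is a witness of $P$, that $x'$ is a witness of a later period of level $i'$ and length $L'$, and that their pieces have the same server and share a time. Then $d(x,x')\le(2^i+2^{i'})/4$. So the positions of $h_g$ when $x$ and $x'$ joined are within
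$$4.25\,(2^i+2^{i'})\le\tfrac13\max\{L,L'\}$$
of each other. The interval between these two times has measure at least $\max\{L,L'\}$, by the selection rule. It has measure at most $K^{b+5}$, because Case 1 fails for both periods. It is thus a loop that covers half of $P$, a contradiction.

The periods in Case 4 therefore have total length $O(\mathrm{Gap}_{g,b})$. Summing over $g$ and $b$ with Lemma 2.1 and (2.1) completes the proof. □

*Proof of [Lemma 3.3].* A sweep costs at most $48$ times the length of its period. Periods of the same list are disjoint, and each band contains $\log K$ levels. The total cost is therefore at most $48\log K\sum_{g,b}\mathrm{Busy}_{g,b}$, and Lemma 3.7 applies. □

We will draw on the third budget in the following way.

**LEMMA 3.8.** *Let $s>0$, and let $x$ be pending from time $t_0$ until time $t_2$. Suppose that for some $t_1\in[t_0,t_2]$,*
$$d(x,h_g(t_0))\le s,\qquad d(x,h_g(t_1))\ge8s,\qquad d(h_g(t_1),h_g(t_2))\ge s.$$
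*Then $\mathrm{Busy}_{g,b}([t_1,t_2])\ge s/2$ for some band $b$ that intersects $[s/(2K),2s]$.*

*Proof.* Let the smallest distance between $x$ and $h_g$, from the arrival of $x$ to time $t_1$, lie in $(2^{i-1},2^i]$. Then $2^i<2s$, so $x$ joined the list of level $i$ before $t_1$. The period cannot end without serving $x$, so it contains $[t_1,t_2]$. For the band $b$ of $2^i$, this interval has measure at least $s-2\sigma_b\ge s/2$. By (3.2), $2^i\ge s/(2K)$. □

The proofs of Lemmas 3.4 and 3.1 share a common step. A *group* of home $h_g$ and *scale* $y$, where $y$ is a power of two in band $b$, consists of a nonempty set $S$ and a time interval $I$ with the following properties.

- **(G1)** All of $S$ is pending throughout a subinterval of $I$ of clock length $y$.
- **(G2)** Every $x\in S$ has $\theta_x\in I$ and $d(x,h_g(\theta_x))\le K^{b+4}$.
- **(G3)** Every $x\in S$ has $s_x<y$.

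The *value* of the group is $\Gamma=|S|y$. Note that $y\le\Gamma\le Ky$.

Let $\varepsilon=10^{-5}$, so that $\varepsilon\Gamma\ge K^{b-1}$. The group is *paid* if at least one of the following holds.

- $\mathrm{Gap}_{g,b}(I)\ge\varepsilon\Gamma/m$.
- The interval $I$ contains a $b$-detour of $h_g$ of weight $\varepsilon\Gamma$.
- $\mathrm{Busy}_{g,b'}(I)\ge\varepsilon\Gamma$ for some $b'$ with $|b'-b|\le2$.

**LEMMA 3.9.** *Consider a collection of groups such that, for each home and scale, the groups can be split into $O(1)$ families with pairwise disjoint intervals. The paid groups in the collection have total value $O(mM)\,\Psi$.*

*Proof.* For one home and one scale in band $b$, the total value is
$$O\Big(m\,\mathrm{Gap}_{g,b}+\mathrm{Det}_{g,b}+\sum_{|b'-b|\le2}\mathrm{Busy}_{g,b'}\Big).$$
A band contains $\log K$ scales. By (2.1) and Lemmas 2.1 and 3.7, the sum is $O(m^3\log K)\,\Psi$. Finally, $M\ge m^2\log K$. □

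**LEMMA 3.10.** *In an unpaid group, $d(x,h_g(\theta_x))\le2\varepsilon\Gamma$ for all $x\in S$. If the points $h_g(\theta_x)$, for $x\in S$, have diameter at most $H$, then $S$ lies on a closed walk of length at most $2H+10\varepsilon\Gamma$.*

*Proof.* Some optimal server serves a set $S'\subseteq S$ with $|S'|\ge|S|/m$. This set lies on a path of length at most $\mu(I)$. Take $x\in S'$. By (G1) and (G3), we have $\mu(I)>D_x/16$. So the home nearest to $x$ at time $\theta_x$ stays within $17\mu(I)$ of $x$ during $I$. Lemma 3.5 gives $\Gamma/m\le544\,\mu(I)$.

Since the group is unpaid, Lemma 2.2 now applies with $G<\varepsilon\Gamma$. This gives the first claim, and a network of length at most $2\varepsilon\Gamma$ that joins each $x$ to $h_g(t_x)$.

The points $h_g(t_x)$ have diameter at most $H+2\varepsilon\Gamma$. The path through them in time order has length at most $H+3\varepsilon\Gamma$, as otherwise it would give a $b$-detour of weight $\varepsilon\Gamma$. Together they form a connected network of length at most $H+5\varepsilon\Gamma$. □

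For $z>0$, the *$z$-windows* $W_0,W_1,\dots$ are obtained by cutting time at the first moments when the clock reads $z,2z,\dots$.

*Proof of [Lemma 3.4].* For an element with $\mathrm{late}(x)>0$, let $y$ be the power of two with $2y\le\mathrm{late}(x)<4y$. If $s_x\ge y$ or $T_x>Ky$, then $\mathrm{late}(x)\le4s_x+4T_x/K$. By Lemma 3.6 and Proposition 2.1, such elements contribute $O(mM)\,\Psi$.

Every other element remains pending beyond the times counted in $s_x$. Hence $D_x\le16T_x\le16Ky$. Classify these elements by $y$, by a home $h_g$ that is nearest at time $\theta_x$, and by the $y$-window $W_u$ containing $\theta_x$. All elements of a class $S$ are pending throughout $W_{u+1}$. So $S$ and $I=W_u\cup W_{u+1}$ form a group, which contributes at most $4\Gamma$ to $Y$. By Lemma 3.9, it suffices to show that every such group is paid.

Suppose that one is not. By Lemma 3.10, each $x\in S$ is within $s=2\varepsilon\Gamma$ of $h_g$ at time $\theta_x$. If this distance reached $9s$ later in $I$, it would pass $8s$ on the way, and Lemma 3.8 would make the group paid. So throughout $W_{u+1}$, the home is within $18\varepsilon\Gamma$ of every element of $S$.

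It follows that $S$ has diameter at most $36\varepsilon\Gamma$, and we may take $H=40\varepsilon\Gamma$ in Lemma 3.10. Then $S$ lies on a path of length at most $90\varepsilon\Gamma$. Lemma 3.5 gives $\Gamma\le32\cdot90\,\varepsilon\Gamma<\Gamma$, a contradiction. □

It remains to bound the tours. Here unpaid groups can occur. We will show that in each of them, the home moves much faster, relative to the clock, than it did just before. This cannot happen on too many nested scales.

*Proof of [Lemma 3.1].* Let $\delta=10^{-9}$. For a tour of cost $c$ through $N$ elements, its *scale* is the power of two $y$ with $4y\le c/N<8y$. The set it serves has local age at least $4y$. An element of the tour is *prompt* if
$$\mathrm{late}(x)+\mathrm{early}(x)<\delta y,\qquad s_x<y,\qquad T_x\le Ky.$$

The tours in which at most half of the elements are prompt have total cost at most
$$16\sum_x\left(\frac{\mathrm{late}(x)+\mathrm{early}(x)}{\delta}+s_x+\frac{T_x}{K}\right).$$
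This is $O(mM)\,\Psi$, by Proposition 2.1 and Lemmas 3.4 and 3.6.

Classify the other tours by their home $h_g$, their scale $y$, and the $(\delta y)$-window $W_u$ in which they occur. Let $S$ be the set of all prompt elements of the tours in a class, and put
$$I'=W_{u-1}\cup W_u\cup W_{u+1},\qquad I=W_{u-1/\delta}\cup\dots\cup W_{u+1},$$
omitting any window after the end of time.

Every $x\in S$ waited for clock time at least $4y$. So it is pending from the start of $I$ to the start of $W_u$, an interval of clock length $y$. Promptness gives $\theta_x\in I'$ and $d(x,h_g(\theta_x))\le 8Ky+T_x\le 9Ky$. Thus $S$ and $I$ form a group. The tours in the class cost at most $16\Gamma$ in total. Lemma 3.9 bounds the paid groups.

**CLAIM 3.11.** *Every unpaid group of this kind has closed intervals $F\subseteq O\subseteq I$ with the following properties.*

- *$\tau(O)\ge y$, and the positions of $h_g$ during $O$ have diameter at most $640\Gamma$.*
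- *$\tau(F)\le3\delta y$, and the positions of $h_g$ at the two ends of $F$ are at distance $\Gamma/8000$.*

*Proof.* Let $H$ be the diameter of the positions of $h_g$ during $I'$. By Lemma 3.10, at every time in $I'$ we have
$$c_g(S)\le R:=4H+14\varepsilon\Gamma.$$
Each tour of the class is spread, and a majority of its elements belong to $S$. So it costs at most $16R$.

Choose the tour of the class that contains the element that arrived last. Let $t^*$ be its time and $c$ its cost. At least $4y-(1+\delta)y\ge2y$ of its local age was collected before $I$. At those times all of $S$ was pending, and $h_g$ was within $2c+R\le33R$ of $S$. Lemma 3.5 gives $2\Gamma\le32\cdot33R$, and hence $H\ge\Gamma/4000$.

Starting at $t^*$ and going either forward or backward in $I'$, the home therefore reaches distance $\Gamma/8000$ from $h_g(t^*)$. Stop as soon as it does, and let $F$ be the interval traversed. Let $O$ run from the start of $I$ to the later end of $F$. The bounds on $\tau(F)$ and $\tau(O)$ follow from the definitions.

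Let $x$ be an element of the chosen tour. At some time before $I$, it was pending within $2c+c/2\le40\Gamma$ of $h_g$. At time $t^*$ it is within $8\Gamma$ of $h_g$. If this distance reached $320\Gamma$ between the start of $I$ and $t^*$, then Lemma 3.8 with $s=40\Gamma$ would make the group paid. So $h_g$ stays within $320\Gamma$ of $x$ throughout $O$. □

Fix $g$ and a power of two $\nu\in[1,K]$. Consider the unpaid groups of $h_g$ with $\nu\le|S|<2\nu$. Split them into $O(1)$ families so that, within a family, distinct scales differ by a factor of at least $2^{30}$, and groups of equal scale have disjoint intervals $I$. We show that each family has total value $O(\Lambda_g)$.

Take a group of scale $y$ in the family. Its *private part* is its interval $F$, minus the intervals $O$ of all groups of smaller scale in the family. Private parts of different groups are disjoint.

Let $\varphi(t)$ be the distance of $h_g(t)$ from its position at the start of $F$. The image $\varphi(F)$ has Lebesgue measure at least $\nu y/8000$. The interval $O$ of a group of scale $y'$ has an image of measure at most $1280\nu y'$. The smaller groups whose intervals $O$ meet $F$ are of two kinds.

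- The interval contains an endpoint of $F$. There are at most two such groups of each scale. Their images have total measure at most $2560\,\nu y\sum_{j\ge1}2^{-30j}\le\nu y/32000$.
- The interval is contained in $F$. Cover the union of these intervals by two pairwise disjoint subfamilies. An interval of scale $y'$ has clock length at least $y'$, so the scales in the two subfamilies sum to at most $2\tau(F)\le6\delta y$. The image of the union has measure at most $7680\,\delta\nu y\le\nu y/32000$.

The image of the private part thus has measure at least $\nu y/16000\ge\Gamma/32000$. The function $\varphi$ changes no faster than $h_g$ moves, so $h_g$ travels at least this far during the private part. Hence the family has total value at most $32000\,\Lambda_g$.

There are $O(\log K)$ values of $\nu$. The unpaid groups therefore have total value $O(\log K)\,\Lambda$, which completes the proof. □

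## A The Server Problem with Rejection

In this problem the cost is the distance travelled plus the penalties of the rejected requests. For $m\ge2$ we use the following result of Bittner, Imreh and Nagy-György [8].

**THEOREM A.1.** *The $m$-server problem with rejection has a deterministic $(4m-1)$-competitive online algorithm in every metric space. That is, its cost is at most $4m-1$ times the offline optimum, plus a constant $\beta$ independent of the request sequence.*

Let $\mathcal R$ simulate this algorithm, but postpone the movement of each server until that server accepts a request. By the triangle inequality, this does not increase the cost.

For $m=1$, let $\mathcal R$ accept every request. By (C2), a request $(p,r)$ is within distance $5r$ of its server. Let $\Phi$ be the distance between this server and the server of an offline solution, so that $\Phi=0$ initially.

- An offline move raises $\Phi$ by at most its length.
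- If the offline solution accepts a request, the cost of $\mathcal R$ equals the decrease in $\Phi$.
- If the offline solution rejects it, the cost of $\mathcal R$ plus the increase in $\Phi$ is at most $10r$.

Thus $\mathcal R$ pays at most ten times the offline cost, and $\beta=0$.

## B Pseudocode

```
Algorithm: Tour-Call-Sweep

At all times: serve any pending element located at a home.

When an element arrives:
  while k+1 elements are pending do
    if some set S is ripe for a home h_g then                // Rule (i)
      serve S by a shortest trip from h_g
    else if some call (r, S, p, h_g, I) exists then          // Rule (ii)
      move h_g to p and back
      give (p, r) to R and let the homes follow its answer
    else
      run the clock until a ripe set or a call appears

While a home h_g moves:                                      // Rule (iii)
  if a pending x reaches distance 4*2^i from h_g, and its smallest
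  distance from h_g so far lies in (2^(i-1), 2^i], then
    add x to list (g, i), and start a period if none is in progress
  at each checkpoint of a period of list (g, i) with length L do
    if L >= 32*2^i and c_g(list) <= 48*L then
      serve the list by a shortest trip and end the period

After the last arrival: serve all pending elements in a cheapest way.
```
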